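# Finite feasibility of an infeasible-start SQP method and its curvature threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

The SQP method of Mo, Zhang and Wei accepts an infeasible initial point. We ask whether it ever produces a feasible one. We first fix the matrix $B$ and the step length $t$, with $t\nabla^2c_i\prec 2B$. Consider a KKT point with independent active gradients, strict complementarity and a nonsingular reduced Hessian. The nearby initial points that never become feasible form a set whose dimension we compute: it is the number of active constraints plus the number of eigenvalues of the reduced Hessian, relative to $B$, in an explicit interval. For unit steps, this analysis also gives the exact thresholds for the steering parameter of Polak and He. Under a global linear independence assumption, every bounded run that stays infeasible converges R-linearly, without convexity or a second-order sufficient condition. For analytic problems, all but countably many $t$ and almost every initial point, the limit of such a run is a local minimizer whenever it is strictly complementary. Finally, for the original line search with a sufficiently large penalty parameter, we give conditions under which the proportion of nearby initial points that stay infeasible tends to $1/2$, and conditions under which it tends to $0$.

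*Keywords:* SQP method; Inequality constrained optimization; Phase I–phase II method; Finite feasibility

## 1. Introduction

We study the problem

$$\min\ f(x)\quad\text{s.t.}\quad c_i(x)\le 0,\quad i\in I=\{1,\dots,m\},\tag{1}$$

where $x\in R^n$, and measure infeasibility by $\Phi(x)=\max\{0,c_1(x),\dots,c_m(x)\}$. For a symmetric positive definite matrix $B$ and a number $\gamma>0$, a search direction is obtained from

$$\begin{aligned}\min_{d,z}\quad& z+\tfrac12d^TBd\\ \text{s.t.}\quad&\nabla f(x)^Td\le z+(\gamma-1)\Phi(x),\\&c_i(x)+\nabla c_i(x)^Td\le z,\quad i\in I.\end{aligned}\tag{2}$$

Mo, Zhang and Wei [7] use (2) with $\gamma=1$ as an always consistent substitute for the standard SQP subproblem. Their Table 1 reports thirteen runs from infeasible points. Nine end at a feasible point and four do not. The difference matters, since a run that stays infeasible gives no usable point when it is stopped early. Their theory concerns accumulation points and does not separate the two outcomes.

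At feasible points, (2) is the subproblem of the method of centers of Pironneau and Polak [10]; see also Birge, Qi and Wei [1]. Polak, Trahan and Mayne [12] extended such methods to infeasible points. Polak and He [11] used the steering parameter $\gamma$ to speed up the approach to the feasible set, and (2) is their subproblem after a shift of $z$. Linear rates depending on the multiplier of the objective are known under convexity assumptions [10,11,13]. Such upper bounds on $\Phi$ can force finite feasibility only when $\gamma$ is large.

Methods of strongly sub-feasible directions [2,4] instead add perturbation terms designed to push the iterates inside. Recently, Li and Milz [6] extended the Topkis–Veinott method to infeasible starts, with Fritz John guarantees. We know of no earlier necessary and sufficient condition for finite feasibility of the iteration based on (2).

In this paper we show that curvature decides the matter. Let $B$ and the step length $t$ be fixed, with $t\nabla^2c_i\prec2B$. Let $x^*$ be a KKT point with $p\ge1$ independent active gradients and positive multipliers of sum $\Lambda$. Let $\kappa_j$ be the eigenvalues of the reduced Hessian relative to $B$, and suppose that none is zero. If $\gamma<1+\Lambda$, as is always the case in [7], the initial points near $x^*$ that never become feasible form a set of Hausdorff dimension

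$$p+\#\Big\{j:\ \kappa_j\Big(2-\frac{t\kappa_j}{1+\Lambda}\Big)>\gamma\Big\}.$$

This set is never empty. It has measure zero as soon as one $\kappa_j$ is at most $\gamma/2$, so a large $\gamma$ is not needed for almost sure feasibility. For $\gamma=1$ it has interior when $B$ agrees with the Hessian of the Lagrangian on the tangent space. Thus an accurate Hessian works against finite feasibility.

It follows that staying infeasible carries second-order information. Under the assumptions of Theorem 3, which include analytic data and a strictly complementary limit, almost every bounded run that stays infeasible converges to a local minimizer. Even degenerate saddle points are excluded, although they can attract open sets of other runs.

Two of our tools are borrowed. The estimates in weighted sequence spaces are the Lyapunov–Perron method for strong stable manifolds; see [3] for the general theory. The passage from local to global null sets follows the work on saddle avoidance [5,9], and the exclusion of exceptional step lengths follows [8]. What is specific to (2) is that an infeasible run must converge faster than an explicit rate, which turns finite feasibility into a spectral question.

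Section 2 states the algorithms, and Section 3 proves global convergence of the runs that stay infeasible. Section 4 contains the main results. Section 5 treats the line search of [7]. Examples and conclusions are given in Sections 6 and 7.

## 2. The algorithm

We call the constraints of (2) its *rows*. The unique solution $(d,z)$ has multipliers $v\ge0$ for the objective row and $\mu_i\ge0$ for the other rows, with

$$Bd+v\nabla f(x)+\sum_i\mu_i\nabla c_i(x)=0,\qquad v+\sum_i\mu_i=1.\tag{3}$$

Multiplying the first equation by $d^T$ and using complementarity gives

$$z=\sum_i\mu_ic_i(x)-(\gamma-1)v\Phi(x)-d^TBd\le(1-\gamma v)\Phi(x)-d^TBd.\tag{4}$$

For a nonempty set $S$ of rows, the *$S$-system* consists of (3), with zero multipliers outside $S$, and the rows in $S$ as equations, with $\Phi(x)$ replaced by a parameter $\varphi$. It is a square linear system in $d$, $z$ and the multipliers. It is nonsingular if the vectors $(\nabla f(x),-1)$, $(\nabla c_i(x),-1)$ belonging to $S$ are linearly independent. Indeed, in the homogeneous system, multiplication by $d^T$ gives $d=0$; then $z=0$, and the multipliers vanish.

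**Algorithm 1** (*Fixed matrix and step length*).

*Step* 0: Choose $x_0\in R^n$, $B\succ0$, $\gamma>0$ and $t\in(0,1]$. Set $k:=0$.

*Step* 1: Solve (2) at $x_k$ to obtain $(d_k,z_k)$.

*Step* 2: Set $x_{k+1}=x_k+td_k$, $k:=k+1$, and go to Step 1.

We refer to the method of [7] as *Algorithm MZW*. It takes $\gamma=1$, matrices $B_k$, and parameters $\omega\in(0,1)$, $\beta\in(0,1/2)$ and $\sigma_0>0$. Put $\Psi_\sigma=f+\sigma\Phi$, $I_0(x)=\{i:c_i(x)=\Phi(x)\}$ and

$$\theta_\sigma(x;d)=\nabla f(x)^Td+\sigma\big(\max\{0,\ c_i(x)+\nabla c_i(x)^Td:\ i\in I_0(x)\}-\Phi(x)\big).$$

The parameter $\sigma$ is kept if $\theta_\sigma(x_k;d_k)\le-d_k^TB_kd_k$ and is increased otherwise. The step length $t_k$ is the largest $t\in\{1,\omega,\omega^2,\dots\}$ with

$$\Psi_\sigma(x_k+td_k)-\Psi_\sigma(x_k)\le t\beta\theta_\sigma(x_k;d_k).\tag{5}$$

**Definition 1.** A run is *exterior* if $\Phi(x_k)>0$ for all $k\ge0$. We write $E$ for the set of initial points of exterior runs of Algorithm 1.

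## 3. Global convergence of exterior runs

Assumption 1 below is in force throughout. The other two are used only where stated. The letter $C$ denotes positive constants that may change from line to line.

**Assumption 1.** The functions $f$ and $c_i$ have locally Lipschitz second derivatives.

**Assumption 2.** For every $x$, the vectors $\nabla c_i(x)$, $i\in I_0(x)$, are linearly independent.

**Assumption 3.** $t\nabla^2c_i(x)\prec2B$ for all $x$ and all $i\in I$.

Assumption 2 is also made in [7]. Assumption 3 always holds for linear constraints, and it holds for small $t$ when the constraint Hessians are bounded.

**Lemma 1.** *Let $(d,z)$ solve (2), and let $t,\alpha\in(0,1]$. If $t\nabla^2c_i\preceq2(1-\alpha)B$ on the segment $[x,x+td]$, then*

$$c_i(x+td)\le(1-t\gamma v)\Phi(x)-\alpha t\,d^TBd.\tag{6}$$

**Proof.** Taylor's formula and the $i$th row give
$$c_i(x+td)\le(1-t)c_i(x)+tz+(1-\alpha)t\,d^TBd.$$
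Now use $c_i(x)\le\Phi(x)$ and (4). □

Under Assumption 3, a suitable $\alpha$ exists on every compact convex set. Hence Algorithm 1 keeps feasibility once it is reached, and every bounded exterior run satisfies

$$\Phi(x_{k+1})\le\Phi(x_k)-\alpha_0\big(v_k\Phi(x_k)+\|d_k\|^2\big)\tag{7}$$

for some $\alpha_0>0$. The next theorem uses only (7), so it allows the matrices and step lengths to vary.

**Theorem 1.** *Let Assumption 2 hold. Let $x_{k+1}=x_k+t_kd_k$ be a bounded exterior run with bounded matrices $B_k\succ0$ and $t_k\in(0,1]$, and suppose that (7) holds. Then $\Phi(x_k)\to0$ Q-linearly, $\{x_k\}$ converges to a KKT point $x^*$, and*
$$\|x_k-x^*\|^2\le C\Phi(x_k).$$

**Proof.** By (7), $d_k\to0$. The row of a most violated constraint and (4) give
$$\Phi(x_k)-C\|d_k\|\le z_k\le\Phi(x_k).$$
Let $(\bar x,\bar v,\bar\mu)$ be an accumulation point of the iterates and their multipliers. By complementarity, $\bar\mu$ is supported in $I_0(\bar x)$, and by (3),
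$$\bar v\nabla f(\bar x)+\sum_i\bar\mu_i\nabla c_i(\bar x)=0.$$
Assumption 2 gives $\bar v>0$. Thus $\liminf v_k>0$, and (7) shows that $\Phi(x_k)\to0$ Q-linearly.

Since $\Phi(x_{k+1})>0$, (7) also gives $\alpha_0\|d_k\|^2\le\Phi(x_k)$. Hence $\sum_{j\ge k}\|d_j\|\le C\Phi(x_k)^{1/2}$, which proves convergence and the estimate. The limit is feasible, and $\bar\mu/\bar v$ is a Lagrange multiplier for it. □

## 4. Finite feasibility

**Definition 2.** A KKT point $x^*$ is *regular* if the set $I^*=\{i:c_i(x^*)=0\}$ has $p\ge1$ elements, the gradients $\nabla c_i(x^*)$, $i\in I^*$, are linearly independent, and their multipliers $\lambda_i$ are positive.

Fix a regular KKT point, and put

$$\Lambda=\sum_{i\in I^*}\lambda_i,\qquad v_*=\frac1{1+\Lambda},\qquad H=\nabla^2f(x^*)+\sum_{i\in I^*}\lambda_i\nabla^2c_i(x^*).$$

Choose a basis matrix $Z$ of the null space of the active gradients such that
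$$Z^TBZ=\mathrm{Id},\qquad Z^THZ=\mathrm{diag}(\kappa_1,\dots,\kappa_{n-p}).$$
Define

$$\rho=1-t\gamma v_*,\qquad\tau_j=1-tv_*\kappa_j,\qquad\chi_j=\kappa_j(2-tv_*\kappa_j).$$

These numbers are related by

$$\tau_j^2-\rho=tv_*(\gamma-\chi_j).\tag{8}$$

Write $u=x-x^*$ and $y=(c_i(x))_{i\in I^*}$, and let

$$s=\lambda^Ty/\Lambda,\qquad b=y-s\mathbf 1,\qquad w=Z^TBu.$$

Here $s$ is a weighted mean of the active constraints, and $b$ ranges over the $(p-1)$-dimensional space $\lambda^Tb=0$. The derivative of $x\mapsto(y,w)$ at $x^*$ is injective, so $\xi=(b,s,w)$ is a local coordinate system. Put
$$\varphi(\xi)=\max_iy_i=s+\max_ib_i.$$
Then $\varphi\ge s$, and $\varphi=\Phi$ at infeasible points near $x^*$.

**Lemma 2.** *At infeasible points near $x^*$, the objective row and the rows in $I^*$ are active in (2), and a step of Algorithm 1 has the form*

$$\xi^+=A\xi+R(\xi),\qquad R(\xi)=G(b,s)+N(\xi,\varphi(\xi)),\tag{9}$$

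*where*

$$A\xi=\big((1-t)b,\ \rho s,\ (\tau_jw_j)_j\big),\qquad G(b,s)=\big(0,\ -t(\gamma-1)v_*\max_ib_i,\ L(b,s)\big).$$

*The map $L$ is linear. The map $N$ has a Lipschitz derivative near the origin, and $N(0)=0$, $N'(0)=0$.*

**Proof.** Let $S$ consist of the objective row and the rows in $I^*$. If
$$a_0(\nabla f(x^*),-1)+\sum_{i\in I^*}a_i(\nabla c_i(x^*),-1)=0,$$
then $a_i=a_0\lambda_i$ and $a_0(1+\Lambda)=0$. So the $S$-system is nonsingular near $x^*$, and its solution has a Lipschitz derivative in $(x,\varphi)$. At $(x^*,0)$ the solution is $d=0$, $z=0$, $v=v_*$, $\mu=v_*\lambda$. These multipliers are positive and the remaining rows hold strictly. Hence, near $x^*$, the $S$-system with $\varphi=\Phi(x)$ solves (2).

It remains to find the linear part of the step as a function of $(\xi,\varphi)$. Let $\doteq$ denote equality up to second-order terms. The active rows and the identity in (4) give
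$$y^+\doteq(1-t)y+tz\mathbf 1,\qquad z\doteq(1-v_*)s-(\gamma-1)v_*\varphi.$$
Substituting $\varphi=s+\max_ib_i$ yields the $b$ and $s$ components of (9).

Since $Z^T$ annihilates $\nabla f(x^*)$ and the active gradients, (3) gives $Z^TBd\doteq-v_*Z^THu$. Moreover, $u\doteq Zw+Yy$ for some matrix $Y$. Therefore
$$w^+\doteq(\tau_jw_j)_j-tv_*Z^THYy.\qquad\square$$

We record some consequences of (9). Call $r\in(0,1)$ *admissible* if $r\ne|a|$ for every diagonal entry $a$ of $A$. Split $\xi$ into its fast part $\xi^{\rm f}$, where $|a|<r$, and its slow part $\xi^{\rm s}$, where $|a|>r$. Let $g>0$ be the smallest of the numbers $\big||a|-r\big|$ and, for $a\ne1$, $|1-a|$.

We use the norm
$$|\xi|=\max\{\|b\|,\ \varepsilon|s|,\ \varepsilon^2\|w\|_\infty\}.$$
Because $G$ is triangular, its Lipschitz constant in this norm is $O(\varepsilon)$. We choose $\varepsilon$, and then a ball about the origin, so small that on this ball

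$$|R(\xi)-R(\xi')|\le\tfrac g2|\xi-\xi'|.\tag{10}$$

Suppose that $\bar\xi$ and $\bar\xi'$ have zero $b$ and $s$ components. Adding them to a vector changes neither $G$ nor $\varphi$. Since $N'$ is Lipschitz, for small $\bar\xi,\bar\xi',\eta,\eta'$ we get

$$\big|[R(\bar\xi+\eta)-R(\bar\xi)]-[R(\bar\xi'+\eta')-R(\bar\xi')]\big|\le\tfrac g2|\eta-\eta'|+C|\eta'|\,|\bar\xi-\bar\xi'|.\tag{11}$$

For a sequence $\delta$ put $\|\delta\|_r=\sup_kr^{-k}|\delta_k|$. If $\|\delta\|_r<\infty$, the recursion $\delta_{k+1}=A\delta_k+e_k$ is equivalent to

$$\delta_k^{\rm f}=A^k\delta_0^{\rm f}+\sum_{j<k}A^{k-1-j}e_j^{\rm f},\qquad\delta_k^{\rm s}=-\sum_{j\ge k}A^{k-1-j}e_j^{\rm s}.\tag{12}$$

Summing the geometric series gives

$$\|\delta\|_r\le|\delta_0^{\rm f}|+\|e\|_r/g.\tag{13}$$

In the next two lemmas we need Assumption 3 only in the local form

$$t\nabla^2c_i(x^*)\prec2B,\qquad i\in I^*.\tag{14}$$

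**Lemma 3.** *Let (14) hold. If $\rho<0$, no point near $x^*$ belongs to $E$. If $\rho\ge0$ and $\sqrt\rho<r<1$, there are a neighborhood $U$ of $x^*$ and a constant $C$ with the following property. Every exterior run starting in $U$ converges to a KKT point $\bar x$ with $c_i(\bar x)=0$ for $i\in I^*$, and*

$$\|x_k-\bar x\|\le Cr^k\Phi(x_0)^{1/2}.\tag{15}$$

**Proof.** As $x\to x^*$, we have $d\to0$ and $v\to v_*$. So in a small ball $V$, (6) holds for $i\in I^*$, and the other constraints are negative at $x+td$. If $\rho<0$, the right side of (6) is nonpositive for small $V$, and the next iterate is feasible.

Otherwise take $V$ so small that $1-t\gamma v\le r^2$ in $V$. While an exterior run stays in $V$,
$$0<\Phi(x_{k+1})\le r^2\Phi(x_k)-\alpha t\,d_k^TBd_k,$$
and so $\|d_k\|\le Cr^k\Phi(x_0)^{1/2}$. If $U$ is small, the run cannot leave $V$, and (15) follows. At the limit, $d=0$ and $\Phi=0$. The active rows then give $z=0$ and $c_i(\bar x)=0$ for $i\in I^*$, and (3) gives the KKT conditions. □

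Let
$$J_0=\{j:\kappa_j=0\},\qquad J_1=\{j:\kappa_j\ne0,\ \chi_j<\gamma\},\qquad J_2=\{j:\chi_j>\gamma\}.$$
For a neighborhood $U$, let $\Gamma\subset R^{|J_0|}$ be the set of coordinates $(w_j)_{j\in J_0}$ of the limits of exterior runs starting in $U$.

**Lemma 4.** *Let (14) hold, let $\rho\ge0$, and let $U$ be sufficiently small.*

(1) *The set $E\cap U$ is a Lipschitz image of a subset of $\Gamma\times R^{n-|J_0|-|J_1|}$.*

(2) *If $J_0=\emptyset$ and $\gamma<1+\Lambda$, a point of $E\cap U$ is a Lipschitz function of its coordinates $b$, $s$ and $(w_j)_{j\in J_2}$.*

**Proof.** (1) By (8), there is an admissible $r>\sqrt\rho$ with $r<|\tau_j|$ for all $j\in J_1$. The coordinates in $J_0\cup J_1$ are then slow. Take two exterior runs from $U$, with limits $\bar\xi$ and $\bar\xi'$. By Lemma 3 they stay in the ball where (10) and (11) hold, and their limits are fixed points of (9). Put
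$$\eta_k=\xi_k-\bar\xi,\quad\eta_k'=\xi_k'-\bar\xi',\quad\delta_k=\eta_k-\eta_k',\quad\Delta=|\bar\xi-\bar\xi'|.$$

By (15), $\|\delta\|_r$ is finite, and $\|\eta'\|_r$ is as small as we wish when $U$ is small. Hence (11) gives $\delta_{k+1}=A\delta_k+e_k$ with $\|e\|_r\le\frac g2(\|\delta\|_r+\Delta)$. By (13), $\|\delta\|_r\le2|\delta_0^{\rm f}|+\Delta$. Therefore

$$|\xi_0-\xi_0'|\le2|\delta_0^{\rm f}|+2\Delta.\tag{16}$$

Next, $(\mathrm{Id}-A)(\bar\xi-\bar\xi')=R(\bar\xi)-R(\bar\xi')$. By (10), each block of $\bar\xi-\bar\xi'$ with $a\ne1$ has norm at most $\Delta/2$. So $\Delta$ equals the norm of the $J_0$ part of $\bar\xi-\bar\xi'$. By (16), $\xi_0$ is a Lipschitz function of the $J_0$ part of $\bar\xi$ and of $\eta_0^{\rm f}$. The latter has at most $n-|J_0|-|J_1|$ coordinates.

(2) Now $0\le1-t<\rho<1$. The last argument, applied to the fixed points $\bar\xi$ and $0$, shows that every exterior run from $U$ converges to $x^*$. Choose $r_1$ with

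$$\max\{\rho,\ |\tau_j|:j\in J_2\}<r_1<\sqrt\rho,\tag{17}$$

and apply Lemma 3 with $r=\sqrt{r_1}$. Then $v_k=v_*+O(r^k)$, and (6) gives
$$0<\rho^{-k-1}\Phi(x_{k+1})\le(1+Cr^k)\rho^{-k}\Phi(x_k)-\alpha t\rho^{-k-1}d_k^TBd_k.$$
It follows that $\sum_k\rho^{-k}\|d_k\|^2<\infty$, so $\xi_k=o(\rho^{k/2})$.

The term $N$ in (9) is $O(r^{2k})=O(r_1^k)$. Solving the triangular recursion forward shows that $b$, then $s$, then $w_j$ for $j\in J_2$, are $O(r_1^k)$. For $j\notin J_2$, we have $|\tau_j|\ge\sqrt\rho>r_1$, and $w_j$ is $o(|\tau_j|^k)$. Solving its recursion backward shows that it too is $O(r_1^k)$.

Thus $\|\xi\|_{r_1}<\infty$. The rate $r_1$ is admissible, and its fast coordinates are $b$, $s$ and $(w_j)_{j\in J_2}$. For small $U$, (10) and (13) with this rate give $|\xi_0-\xi_0'|\le2|(\xi_0-\xi_0')^{\rm f}|$ for any two exterior runs from $U$. □

**Lemma 5.** *If $\gamma<1+\Lambda$, then $E\cap U$ has Hausdorff dimension at least $p+|J_2|$ for every neighborhood $U$ of $x^*$. If moreover $|J_2|=n-p$, it has nonempty interior.*

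**Proof.** Use the rate $r=r_1$ of (17), and let $\zeta$ be a small vector of fast coordinates. In the right sides of (12), put $\delta_0^{\rm f}=\zeta$ and $e_k=R(\xi_k)$. By (10) and (13), this defines a contraction of the ball $\|\xi\|_r\le2|\zeta|$. Its fixed point is an orbit of (9) with $\xi_0^{\rm f}=\zeta$.

Along this orbit, $|N|\le Cr^{2k}|\zeta|^2$. Since $1-t<\rho$ and $r^2<\rho$, the $b$ component of (9) gives
$$\sum_k\rho^{-k}\|b_k\|\le C(\|b_0\|+|\zeta|^2).$$
The $s$ component then gives
$$|\rho^{-k}s_k-s_0|\le C_1(\|b_0\|+|\zeta|^2)\quad\text{for all }k.$$

If $s_0>C_1(\|b_0\|+|\zeta|^2)$, then $\varphi(\xi_k)\ge s_k>0$ for all $k$, and the orbit is an exterior run. Such $\zeta$ form an open subset of $R^{p+|J_2|}$ with $0$ in its closure. The map $x_0\mapsto\zeta$ is Lipschitz, which proves the dimension bound. If $|J_2|=n-p$, then $\xi_0=\zeta$, so $E\cap U$ has interior. □

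We can now answer the question locally.

**Theorem 2.** *Let $x^*$ be a regular KKT point satisfying (14), and let $U$ be a sufficiently small neighborhood of $x^*$.*

(1) *If $t\gamma>1+\Lambda$, then $E\cap U$ is empty.*

(2) *If $\chi_j<\gamma$ for some $j$ with $\kappa_j\ne0$, then $E\cap U$ has measure zero.*

(3) *If $\gamma<1+\Lambda$ and no $\kappa_j$ is zero, then*
$$\dim_H(E\cap U)=p+\#\{j:\chi_j>\gamma\}.$$
*In this case $E\cap U$ has nonempty interior if $\chi_j>\gamma$ for all $j$, and measure zero otherwise.*

**Proof.** Part (1) is the case $\rho<0$ of Lemma 3. Part (2) follows from part (1) and Lemma 4(1). Part (3) follows from Lemmas 4(2) and 5. □

For unit steps, parts (1) and (3) give two exact thresholds for the steering parameter.

**Corollary 1.** *In Theorem 2, let $t=1$ and $\gamma\ne1+\Lambda$, and suppose that no $\kappa_j$ is zero. Every initial point near $x^*$ leads to a feasible iterate if and only if $\gamma>1+\Lambda$. Almost every one does so if and only if*
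$$\gamma\ge\min\{1+\Lambda,\chi_1,\dots,\chi_{n-p}\}.$$

The next theorem is global, and it allows nonisolated and degenerate KKT points.

**Theorem 3.** *Let Assumption 2 hold, and fix $B$ and $\gamma$. There is a countable set $\mathcal T$ such that, if $t\in(0,1]\setminus\mathcal T$ satisfies Assumption 3, then almost every $x_0\in R^n$ has the following property. If the run of Algorithm 1 from $x_0$ is bounded and exterior, and its limit $x^*$ is strictly complementary, then:*

(1) *every nonzero $\kappa_j$ at $x^*$ satisfies $\chi_j\ge\gamma$, and in particular $\kappa_j>\gamma/2$;*

(2) *if $f$ and the $c_i$ are real analytic, $x^*$ is a local minimizer of (1).*

**Proof.** By Theorem 1, a bounded exterior run converges to a KKT point. Some constraint is active there, so a strictly complementary limit is regular. Call a regular KKT point *bad* if conclusion (1) fails at it, or if the data are analytic and conclusion (2) fails.

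We first show that each bad point has a neighborhood $U$ in which $E$ has measure zero. If (1) fails, or if $\rho<0$, this is Theorem 2. So let $\rho\ge0$, let the data be analytic, and suppose that (1) holds but $x^*$ is not a local minimizer. All nonzero $\kappa_j$ are then positive.

In the coordinates $(y,w)$ we have $\partial f/\partial y_i=-\lambda_i<0$ at the origin. Thus $f(y,w)\ge F(w):=f(0,w)$ at nearby feasible points, and $0$ is not a local minimizer of $F$. Also $\nabla F(0)=0$ and $\nabla^2F(0)=\mathrm{diag}(\kappa_j)$, so $J_0\ne\emptyset$.

Minimize $F$ locally over the coordinates outside $J_0$. By the implicit function theorem, the minimum value $\tilde F$ is an analytic function of $(w_j)_{j\in J_0}$ on a ball. It is not constant, since otherwise $0$ would minimize $F$ locally. So its critical set has measure zero. The limits in Lemma 3 are critical points of $F$, and hence, for small $U$, the set $\Gamma$ consists of critical points of $\tilde F$. By Lemma 4(1), $E\cap U$ has measure zero.

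Countably many of these neighborhoods cover all bad points. Let $\mathcal N$ be the union of the corresponding sets $E\cap U$. It has measure zero, and every exterior run with a bad limit enters it. It remains to choose $\mathcal T$ so that, on the infeasible region, preimages of null sets under $x\mapsto x+td(x)$ are null.

By Carathéodory's theorem, (3) has multipliers supported on a set $S$ of linearly independent rows. At an infeasible $x$, choose $l$ with $c_l(x)=\Phi(x)$. Then $d(x)=d_{S,l}(x)$, where $d_{S,l}$ is given by the $S$-system with $\varphi=c_l(x)$. There are finitely many maps $d_{S,l}$, and each is $C^1$ on the open set where its rows are independent.

For each $x$, the equation $\det(\mathrm{Id}+t\,d_{S,l}'(x))=0$ has at most $n$ roots $t$. The zero sets in $x$, indexed by $t$, therefore cover each point at most $n$ times. So only countably many of them have positive measure. Let $\mathcal T$ collect these values of $t$ over all $S$ and $l$. For $t\notin\mathcal T$, each map $x\mapsto x+td_{S,l}(x)$ is a local diffeomorphism outside a null set, so its preimages of null sets are null. Hence the initial points of exterior runs that enter $\mathcal N$ form a null set. □

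The value $t=1$ can belong to $\mathcal T$. This happens when the rows of two linear constraints are active on an open set of infeasible points. For such $t$ we obtain only the local assertion proved above.

## 5. The line search

We return to Algorithm MZW. In this section $\gamma=1$ and $\rho=\Lambda/(1+\Lambda)$. By (8), with $t=1$, the condition $\chi_j>1$ reads

$$\frac1{1+\sqrt\rho}<\kappa_j<\frac1{1-\sqrt\rho}.\tag{18}$$

This interval always contains $1$, the value given by an exact reduced Hessian.

**Theorem 4.** *Let $x^*$ be a regular KKT point, let $\sigma_0>\Lambda$, and let the $\kappa_j$ be defined by a matrix $B\succ0$.*

(1) *Suppose that (18) holds for all $j$. There are $\varepsilon_0,K>0$ with the following property. If $\|x_0-x^*\|\le\varepsilon_0$, $\|B_k-B\|\le\varepsilon_0$ for all $k$, and*
$$|f(x_0)-f(x^*)|>K\|x_0-x^*\|^2,$$
*then Algorithm MZW takes unit steps, $x_k\to x^*$, and*
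$$\frac{f(x_{k+1})-f(x^*)}{f(x_k)-f(x^*)}\to\rho.$$
*The run is exterior if $f(x_0)<f(x^*)$. It is strictly feasible for all $k\ge1$ if $f(x_0)>f(x^*)$.*

(2) *Suppose that $B_k\equiv B$, $\nabla^2c_i(x^*)\prec2B$ for $i\in I^*$, no $\kappa_j$ is zero, and some $\kappa_j<1/2$. Then there is $\nu>0$ such that the initial points of exterior runs occupy a fraction $O(h^\nu)$ of the ball of radius $h$ about $x^*$, as $h\to0$.*

(3) *Suppose that $B_k\equiv B$ and that, for $i\in I^*$,*
$$\nabla^2c_i(x^*)\prec2B,\quad\nabla^2f(x^*)\prec2(1-\beta)B,\quad\nabla^2f(x^*)+\sigma_0\nabla^2c_i(x^*)\prec2(1-\beta)B.$$
*Then Theorem 2, with $t=\gamma=1$, holds for Algorithm MZW.*

Since $\nabla f(x^*)\ne0$, the corresponding fraction in part (1) tends to $1/2$.

**Proof.** Write $\sigma=\sigma_0$ and $z_+=\max\{z,0\}$. For $\gamma=1$, the $S$-system in Lemma 2 does not involve $\varphi$. It solves (2) at all points near $x^*$ and for all matrices near $B$. In particular, the derivative of $d(\cdot)$ at $x^*$, for the matrix $B$, has the eigenvalues $-1$ ($p-1$ times), $-v_*$ and $-v_*\kappa_j$. If $x$ is infeasible or $z<0$, then
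$$\theta:=\theta_\sigma(x;d)=z+\sigma(z_+-\Phi(x)).$$

(1) The derivative of $x+d(x)$ at $x^*$ has spectral radius less than $\sqrt\rho$. Replacing $B$ by $B_k$ changes $d$ by $O(\varepsilon_0\|u\|)$. So for small $\varepsilon_0$, as long as unit steps are taken, $\|u_k\|\le Cr^k\|u_0\|$ with a fixed $r<\sqrt\rho$. Uniformly in $B_k$, (4) and the active rows give

$$z_k=\rho s_k+O(\|u_k\|^2),\qquad c_i(x_k+d_k)=\rho s_k+O(\|u_k\|^2),\quad i\in I^*.\tag{19}$$

Hence $\rho^{-k}s_k=s_0+O(\|u_0\|^2)$, and the increments of this sequence are summable. Also $f(x)-f(x^*)=-\Lambda s+O(\|u\|^2)$. Given any $K'$, a large $K$ therefore ensures that $s_k$ has the sign of $f(x^*)-f(x_0)$ and that
$$|s_k|\ge\tfrac12|s_0|\rho^k\ge K'\|u_k\|^2.$$

Let $K'$ be large. If $s_k>0$, then $z_k>0$ and $\Phi(x_k)\ge s_k$, so
$$\theta\le-v_*(\sigma-\Lambda)s_k+O(\|u_k\|^2).$$
If $s_k<0$, then $\theta\le z_k=\rho s_k+O(\|u_k\|^2)$. In both cases,
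$$d_k^TB_kd_k=O(\|u_k\|^2),\qquad\Psi_\sigma(x_k+d_k)-\Psi_\sigma(x_k)=\theta+O(\|u_k\|^2).$$
Thus $\sigma$ is kept and the unit step satisfies (5). By induction this holds for all $k$. The statements on feasibility follow from (19). The ratio tends to $\rho$ because $\rho^{-k}s_k$ has a nonzero limit.

(2) At infeasible points near $x^*$, (4) gives $z_+\le(1-v)\Phi$. Since $\sigma>\Lambda$,

$$\theta\le(1-v-\sigma v)\Phi-d^TBd\le-d^TBd.\tag{20}$$

So $\sigma$ is kept. Moreover, $\Psi_\sigma(x+td)-\Psi_\sigma(x)\le t\theta+Ct^2\|d\|^2$ for $t\le1$, so the step lengths are bounded below by a positive constant.

Fix $\kappa=\kappa_j<1/2$, and choose $v'>0$ with $2v_*\kappa<v'<v_*$. Put
$$P_k=\prod_{l<k}(1-t_lv'),\qquad Q_k=\prod_{l<k}(1-t_lv_*\kappa).$$
Then $Q_{k+1}\ge Q_k/2$. Since $(1-tv_*\kappa)^2\ge1-2tv_*\kappa$, there is $q<1$ with $P_k\le q^{2k}Q_k^2$.

As in Lemma 3, an exterior run starting near $x^*$ stays near $x^*$ and satisfies $\|d_k\|^2\le CP_k\Phi(x_0)$. The matrix $d'(x^*)$ is nonsingular, so $\|u_k\|^2\le CP_k\|u_0\|$. In particular, $u_k/Q_k\to0$.

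Let $\ell$ be a unit left eigenvector of $d'(x^*)$ for $-v_*\kappa$. Then
$$\ell^Tu_{k+1}=(1-t_kv_*\kappa)\ell^Tu_k+O(\|u_k\|^2).$$
Dividing by $Q_{k+1}$ and summing gives
$$|\ell^Tu_0|\le C\sum_k\|u_k\|^2/Q_k.$$

The $k$th term is at most $Cq^k\|u_0\|$. It is also at most $M^k\|u_0\|^2$ for a fixed $M$, because $\|u_{k+1}\|\le C\|u_k\|$. Choose $\nu\in(0,1)$ with $q^{1-\nu}M^\nu<1$. The weighted geometric mean of the two bounds yields $|\ell^Tu_0|\le C\|u_0\|^{1+\nu}$. Within the ball of radius $h$, this confines $u_0$ to a slab of width $O(h^{1+\nu})$.

(3) At infeasible points near $x^*$, (20) holds. Taylor's formula and the hypotheses give
$$\Psi_\sigma(x+d)-\Psi_\sigma(x)\le\theta+(1-\beta)d^TBd\le\beta\theta.$$
So the two algorithms take the same step at these points. By the proof of Lemma 3, an exterior run of either algorithm that starts close enough to $x^*$ stays in this region. Hence they have the same exterior runs there. □

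## 6. Examples

The following examples are computed by hand, with $n=2$, $B=\mathrm{Id}$ and $\gamma=1$. Subscripts now denote components.

**Example 1** (*The threshold*).
$$\min\ \tfrac12(x_1-1)^2+\tfrac\kappa2x_2^2\quad\text{s.t.}\quad x_1\le0.$$

At the origin, $\Lambda=1$, $\rho=1/2$ and $\kappa_1=\kappa$. On the axis $x_2=0$, a unit step maps $x_1\in(0,1)$ to $x_1(1-x_1)/(2-x_1)>0$. For unit steps, the exterior initial points near the origin are therefore as follows.

- If $\kappa=0$, they are all the infeasible points.
- If $0<\kappa\le2-\sqrt2$, they are only those on the positive $x_1$-axis, by Lemma 4(2).
- If $2-\sqrt2<\kappa<2+\sqrt2$, they fill asymptotically half of a small disc, by Theorem 4(1).

By the proof of Theorem 4, the same description holds for Algorithm MZW with $B_k\equiv\mathrm{Id}$, $\beta=1/4$ and $\sigma_0>1$. The first case shows that zero eigenvalues must be excluded in Theorem 2(3).

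**Example 2** (*Inequality (14) must be strict*).
$$\min\ -\tfrac12x_1\quad\text{s.t.}\quad c(x)=x_1^2+x_2^2-1\le0.$$

Take $t=1$, so that $t\nabla^2c=2B$. At $(1,0)$ we have $\kappa_1=1/2$, $\rho=1/5$, $\tau_1=3/5$ and $\chi_1=4/5<1$. This point attracts all nearby runs. By (4), $c(x+d)=z+\|d\|^2=\mu c(x)$ with $\mu>0$. Hence every nearby infeasible point belongs to $E$, and the conclusion of Theorem 2(2) fails.

**Example 3** (*Strict complementarity is needed in Theorem 3*).
$$\min\ -x_1-\tfrac12x_2^2\quad\text{s.t.}\quad x_1\le0,\quad x_2\le0.$$

The origin has the multiplier $(1,0)$ and is not a local minimizer. For small $0<x_1\le x_2$, making all three rows active gives
$$x+d=(z,z),\qquad z=\frac{x_1+x_2^2}{2+x_2}\in\big(0,\tfrac23x_2\big].$$
Here $v$ and $\mu_1$ are close to $1/2$, and $\mu_2=vx_2+x_2-z>0$, so this solves (2). For every $t\in(0,1]$, the region $0<x_1\le x_2$ is preserved and $x_2^+\le(1-t/3)x_2$. Thus an open set of initial points gives exterior runs converging to the origin.

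**Example 4** (*Theorem 3 is special to exterior runs*).
$$\min\ -x_1+x_2^3\quad\text{s.t.}\quad x_1\le0.$$

The origin is a regular KKT point and is not a local minimizer. Near it, $v$ is close to $1/2$, and
$$d_2=-3vx_2^2,\qquad d_1=-\tfrac12(x_1+9vx_2^4).$$
Every nearby run with $x_2>0$ converges to the origin. By the local part of the proof of Theorem 3, almost all of these runs become feasible on the way.

## 7. Conclusions

We have determined when the iteration based on (2) reaches the feasible set near a regular KKT point with nonsingular reduced Hessian, for a fixed matrix and step length satisfying (14) and for $\gamma<1+\Lambda$. An exterior run must converge at least as fast as $\rho^{k/2}$, and each tangential mode that is not strictly faster removes one dimension from the set of such runs. The same mechanism gives the steering thresholds of Corollary 1 and the almost sure optimality in Theorem 3.

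The results do not cover limits without strict complementarity, or matrices $B_k$ that vary widely. For the line search of [7], the threshold is exact under the unit-step conditions of Theorem 4(3). Without those conditions, Theorem 4 leaves open the case in which all eigenvalues are at least $1/2$ and some lie outside the interval (18).

## References

[1] J. Birge, L. Qi, Z. Wei, A variant of the Topkis–Veinott method for solving inequality constrained optimization problems, Appl. Math. Optim. 41 (2000) 309–330.

[2] C.-H. Guo, Y.-Q. Bai, J.-B. Jian, An improved sequential quadratic programming algorithm for solving general nonlinear programming problems, arXiv:1206.3359, 2012.

[3] M.W. Hirsch, C.C. Pugh, M. Shub, Invariant Manifolds, Lecture Notes in Mathematics, vol. 583, Springer, Berlin, 1977.

[4] J.-B. Jian, H.-Y. Zheng, Q.-J. Hu, C.-M. Tang, A new norm-relaxed method of strongly sub-feasible direction for inequality constrained optimization, Appl. Math. Comput. 168 (2005) 1–28.

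[5] J.D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M.I. Jordan, B. Recht, First-order methods almost always avoid strict saddle points, Math. Program. 176 (2019) 311–337.

[6] D. Li, J. Milz, A feasible-direction-type method for nonconvex optimization with infeasible starts, arXiv:2610.38842, 2026.

[7] J. Mo, K. Zhang, Z. Wei, A variant of SQP method for inequality constrained optimization and its global convergence, J. Comput. Appl. Math. 197 (2006) 270–281.

[8] A.-A. Muşat, N. Boumal, Gradient descent avoids strict saddles with a simple line-search method too, preprint, 2025.

[9] I. Panageas, G. Piliouras, Gradient descent only converges to minimizers: non-isolated critical points and invariant regions, in: Innovations in Theoretical Computer Science, 2017.

[10] O. Pironneau, E. Polak, On the rate of convergence of certain methods of centers, Math. Programming 2 (1972) 230–257.

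[11] E. Polak, L. He, Unified steerable phase I–phase II method of feasible directions for semi-infinite optimization, J. Optim. Theory Appl. 69 (1991) 83–107.

[12] E. Polak, R. Trahan, D.Q. Mayne, Combined phase I–phase II methods of feasible directions, Math. Programming 17 (1979) 61–73.

[13] E.J. Wiest, E. Polak, A generalized quadratic programming-based phase I–phase II method for inequality-constrained optimization, Appl. Math. Optim. 26 (1992) 223–252.
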